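# When Retraining Forgets: A Kernel Dichotomy for Federated Unlearning with Strategic Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated unlearning (FU) treats retraining from scratch as the ideal way to remove a client. When the other clients choose how much data to offer, however, their choices can preserve a trace of the removed client, which every later retraining reproduces. We ask for which learning tasks this can happen. We study the participation game of Shao et al. with the clients' actual losses in place of a kernel surrogate. A paid core always participates. The other clients, called volunteers, bear a common net cost per record and take turns playing best responses.

We prove a dichotomy for exact risk minimization with a $C^3$ optimal risk and at least three effective parameters. If the excess loss is a squared distance between kernel mean embeddings, every federation forgets in the limit. For **every other** such task and every $k$, some federation with at most $4k$ volunteers records forever which of $k$ possible clients was removed. The number three is optimal. Under cross-entropy, we construct $O(K)$ volunteers who record exactly which of $K$ words a removed client used. Finally, we give a payment correction, of third order in the heterogeneity, that restores forgetting for every task with a $C^3$ optimal risk.

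## 1 Introduction

A client who exercises the right to be forgotten asks for the system to behave as if the client had never joined [2]. FU pursues this goal by approximating a model retrained without the client [3, 4]. Retraining itself is taken to be correct.

Shao et al. [1] pointed out that the remaining clients are not passive. Each decides how much data to offer, weighing its cost against the benefit of pulling the model toward its own distribution. The server can retrain only on what is offered. This has two consequences:

1. *A client shapes what others offer.* While it is present, some clients stop contributing and others start.
2. *The change can sustain itself.* The new pattern may remain an equilibrium after the client is deleted. Exact retraining then returns a model that depends on the deleted data.

The second effect needs no malicious party, no stored model and no change to any remaining dataset. Section 6.1 shows it in a least-squares problem with six records. This raises our first question.

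***RQ1:*** *For which learning tasks is retraining guaranteed to forget a client when the remaining clients are strategic?*

Shao et al. make their game tractable by replacing each client's loss with a squared distance between kernel mean embeddings (KMEs). We show that, among smooth tasks with at least three effective parameters, the KME game is the only one with this guarantee. Least squares, logistic regression and cross-entropy all lack it. The surrogate therefore hides a failure of the tasks it stands for, which raises a second question.

***RQ2:*** *Can incentives restore forgetting without changing the learning task?*

Our contributions are as follows. Unless stated otherwise, they concern exact risk minimization, a paid core, and volunteers with a common net cost per record.

- **A dichotomy for forgetting (Theorem 5.1).** For a smooth task of rank at least three (Definition 2.1), every federation forgets if and only if the task is a kernel task. For any other such task, the worst federation with $N$ volunteers retains $\Theta(\log N)$ bits. The dichotomy fails at rank two.
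- **A payment that restores forgetting (Theorem 5.4).** It works for every smooth task and vanishes on kernel tasks. If no volunteer supplies over half of the pooled data, its total size is of third order in the heterogeneity, independently of $N$. A variant without this size bound handles unequal private costs.
- **Retention of an entire vocabulary (Theorem 6.1).** For word-frequency estimation under cross-entropy, we build one federation with $O(K)$ volunteers of equal size. Whatever text over $K$ given words a client contributes for three rounds, the set of words it used can be read from the retrained model forever.

The negative results are worst-case statements. They rule out a general guarantee, but do not estimate how often retention occurs in practice. All proofs are in Appendices A–G.

## 2 Related Work & Preliminaries

### 2.1 Related Work

Our utilities come from Shao et al. [1]. They study the KME game, give a sufficient condition for a unique equilibrium that bounds the heterogeneity, and optimize the server's prices. They do not ask whether the equilibrium carries information about the removed clients.

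Other work identifies different limits of unlearning. Adaptively chosen deletion requests can break its guarantees [5] and degrade the model [6]. Deleting a record can change which records a curation step selects [7]. Closest in message, Ding, Huang and Dong [8] show experimentally that forgotten behavior returns when the retained data were collected by a policy trained on the deleted data. In our setting all remaining datasets are fixed before the removed client arrives.

Feedback between a model and its data is central to performative prediction [9] and user retention [10]. Participation games are also known to admit several stable outcomes [11]. What we add is a characterization of the losses under which a removed client can leave a lasting trace. Closest in form, Huang, Karimireddy and Jordan [12] show that with equal costs, the D-criterion is the only one of five standard design criteria that guarantees efficient data contribution. Our theorem concerns forgetting and ranges over all smooth losses and model classes of rank at least three.

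We borrow several tools. The Bregman form of the excess loss, and kernel scores, come from the theory of proper scoring rules [13]. Our potential function [14] is built from Bregman information [15]. The stack of switches in Appendix C follows the Preisach picture of hysteresis [16]. Clients that inhibit one another, as in Appendix G, serve as logic gates in public goods games [17].

### 2.2 Preliminaries

A *task* consists of a model class, a loss $\ell(w,\zeta)$ on records $\zeta$, and a set $\mathcal P$ of admissible data distributions. We take $\mathcal P$ to be convex, finite-dimensional and open in its affine hull. Examples are the open simplex on a finite set of records and any ball inside it.

The risk $f(\mu,w)=\mathbb E_{\zeta\sim\mu}\ell(w,\zeta)$ is assumed finite. Training on $m\in\mathcal P$ returns a minimizer $w(m)$ of $f(m,\cdot)$. We do not assume convexity in $w$. Two models are *equivalent* if they have the same risk on every $\mu\in\mathcal P$. Define
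$$
\psi(m)=-f(m,w(m)),\qquad D(\mu,m)=f(\mu,w(m))-f(\mu,w(\mu)).
$$
The function $\psi$ is convex, being a maximum of affine functions. The quantity $D(\mu,m)$ is the *excess loss* of a client with distribution $\mu$ when the server trains on $m$.

**Definition 2.1 (Smoothness and Rank).** A task is *smooth* if $\psi\in C^3(\mathcal P)$. Its *rank* is the largest rank of $H_m=\nabla^2\psi(m)$ over $m\in\mathcal P$.

The rank counts effective parameters. For a smooth parametric model with an invertible risk Hessian, it is the number of independent directions in which a change of data can move the fitted parameters.

**Definition 2.2 (Kernel Task).** A task is a *kernel task* if there is a feature map $\Phi$ into a Hilbert space with
$$
D(\mu,m)=\|\mathbb E_\mu\Phi-\mathbb E_m\Phi\|^2\qquad\text{for all }\mu,m\in\mathcal P.
$$

This is the loss used in the game of [1].

## 3 System Model and Problem Formulation

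### 3.1 Utilities and Strategies of Players

As in [1], client $i$ has $n_i$ records with distribution $\mu_i\in\mathcal P$ and offers a fraction $x_i\in[0,1]$ of them. Its utility is $(p_i-c_i)x_i$ minus its loss, where $p_i$ is a price and $c_i$ a cost. We normalize the common weight on the loss to one and allow real sizes.

There are two kinds of clients.

- The *core* consists of clients with $p_i>c_i$. Offering more data never increases a client's own loss (Lemma 4.1), so they participate fully. Together they have size $n_0>0$ and distribution $\mu_0$.
- The *volunteers* $1,\dots,N$ have a common net cost per record, $\kappa=(c_i-p_i)/n_i>0$. This holds, for example, when they are unpaid and costs are proportional to size.

A *federation* specifies the core, the volunteers and $\kappa$. Write $y_i=n_ix_i$. The *pool* $z$, its size $S$ and its distribution $m$ are
$$
z=n_0\mu_0+\sum_i y_i\mu_i,\qquad S=n_0+\sum_i y_i,\qquad m=z/S.
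$$
Volunteer $i$ maximizes
$$
U_i=-f(\mu_i,w(m))-\kappa y_i. \tag{1}
$$

At each step, one volunteer moves to a best response to the others' current contributions, and the server retrains from scratch. A *schedule* is any order in which every volunteer moves infinitely often. A *round* is a stretch of steps in which everyone moves at least once.

A *strict equilibrium* is a profile $x\in\{0,1\}^N$ at which each volunteer plays its unique best response and has nonzero marginal utility.

### 3.2 Forgetting and Retention

A *visitor* is a client who joins the core and is later deleted. After the deletion, its data play no role in training or in any utility. All that carries over is the volunteers' current profile.

**Definition 3.1 (Forgetting).** A federation *forgets* if there is a model $w^*$ such that, from every initial profile and under every schedule, the trained models $w_t$ satisfy $f(\mu,w_t)\to f(\mu,w^*)$ for all $\mu\in\mathcal P$.

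In such a federation, the long-run model is the same whether a client was deleted or never joined.

**Definition 3.2 (Retention).** A federation *retains* $k$ possible visitors if it has strict equilibria $x^0,\dots,x^k$ with pairwise inequivalent models, and there is a number $R$ with the following property. Suppose that visitor $j$ arrives at $x^0$, stays for at least $R$ rounds and is deleted. Then, under every schedule, the profile reaches $x^j$ and stays there. We say that $\log_2(k+1)$ bits are retained.

Without a visitor the profile stays at $x^0$. The final model therefore reveals both whether a visitor came and which one it was.

## 4 Quantifying Heterogeneity Effects

We first express a client's incentive in terms of the geometry of the task. For a pool $z=Sm$, define
$$
g(\mu,z)=H_m(\mu-m,\mu-m)-\kappa S. \tag{2}
$$

**Lemma 4.1 (Marginal Utility).** For a smooth task,
$$
f(\mu,w(m))=-\psi(m)-\nabla\psi(m)(\mu-m),\qquad \frac{\partial U_i}{\partial y_i}=\frac{g(\mu_i,z)}{S}. \tag{3}
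$$
The task is a kernel task if and only if $H_m$ does not depend on $m$.

**Remark.** Standard tasks are not kernel tasks.

- Frequency estimation over $K$ labels with cross-entropy has $H_m(v,v)=\sum_c v_c^2/m_c$. This has rank $K-1$ and is not constant.
- Consider regression with $d$ one-hot inputs and binary labels. Put $m_u=m_{u0}+m_{u1}$ and $r_u=m_{u1}/m_u$. Then
$$
H_m(v,v)=\sum_{u=1}^d \frac{\chi(r_u)}{m_u}\bigl(v_{u1}-r_u(v_{u0}+v_{u1})\bigr)^2,
$$
where $\chi=2$ for least squares and $\chi(r)=1/(r(1-r))$ for logistic regression. This has rank $d$ and is not constant.

By (3), a volunteer wants to offer more exactly when its distribution lies outside an ellipsoid centered at $m$. For a kernel task, new data only translate and rescale this ellipsoid. For other tasks they can also change its shape. The next lemma, the main step of the paper, shows what such a change makes possible.

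**Lemma 4.2 (Self-Replacing Data).** Let a smooth task of rank at least three not be a kernel task. Then there exist

- a distribution $m_0\in\mathcal P$ and a three-dimensional affine slice $\mathcal A\ni m_0$ on which $H_{m_0}$ is positive definite,
- a cost $\kappa>0$ and a distribution $\nu\ne m_0$ in $\mathcal A\cap\mathcal P$, and
- at most four distributions $\mu_a\in\mathcal A\cap\mathcal P$ with weights $\omega_a>0$,

such that, at the pool $z=m_0$ of size one:

**(a)** $g(\mu_a,m_0)=0$ and $\partial_z g(\mu_a,m_0)[\mu_a]<0$;

**(b)** $q_a:=\partial_z g(\mu_a,m_0)[\nu]\ne0$;

**(c)** $\displaystyle\sum_a \operatorname{sgn}(q_a)\,\omega_a\mu_a=\nu$.

**Remark.** By (a), clients with distributions $\mu_a$ are indifferent at the margin. By (b), adding data from $\nu$ attracts some of them and repels the others. By (c), the data of those attracted, minus the data of those repelled, equal $\nu$. The reaction to a visitor thus rebuilds a scaled copy of the visitor's data inside the pool. Once the visitor is deleted, the copy sustains the same reaction.

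## 5 Strategic Equilibrium in FU

### 5.1 Client Participation and the Dichotomy

We can now answer RQ1.

**Theorem 5.1 (Kernel Dichotomy).** Consider a smooth task of rank at least three, with federations as in Section 3.

1. If it is a kernel task, then every federation forgets.
2. If it is not, then for every $k\ge1$ some federation with at most $4k$ volunteers retains $k$ visitors. One round of presence suffices, and every visitor's share of the pool can be made arbitrarily small.

In particular, every federation forgets if and only if the task is a kernel task.

**Remark.** Three features of the theorem are worth noting.

1. *Heterogeneity.* Part 1 needs no bound on heterogeneity. Part 2 can be applied to any ball in $\mathcal P$ on which its hypotheses hold. For the tasks listed in Section 4, once the rank is at least three, they hold on every ball. No positive bound on heterogeneity alone can therefore guarantee forgetting for these tasks.
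2. *Robustness.* The construction in part 2 needs only finitely many strict inequalities, for risks and marginal utilities, on compact sets of profiles. For fixed $k$, it survives sufficiently small changes to the data, sizes and costs. It also survives any change of training algorithm that alters the risks sufficiently little in $C^1$.
3. *Size of the trace.* The retained models in part 2 are distinct but may be very close. Section 6.1 gives an example with a large gap.

The theorem also determines how much a fixed task can retain.

**Corollary 5.2 (Capacity).** Fix a smooth task of rank at least three that is not a kernel task, and let $d=\dim\mathcal P$. For $N\ge4$, the largest number of visitors retained by a federation with at most $N$ volunteers lies between $\lfloor N/4\rfloor$ and $(N+1)^{(d+1)(d+2)/2}$. The capacity is thus $\Theta(\log N)$ bits.

If instead the model has $k$ heads with separate parameters, each trained on its own copy of the task, then at most $4k$ volunteers suffice to retain $k$ bits.

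The rank assumption cannot be weakened.

**Proposition 5.3 (Rank Two).** Consider a smooth task with $\dim\mathcal P=2$, and let $H_{m_0}$ be positive definite. There is a ball around $m_0$ such that, in every federation with data in this ball, all pure Nash equilibria have the same pool. No such federation retains a visitor.

Cross-entropy on three labels, restricted to such a ball, is therefore a non-kernel task of rank two that retains nothing. With four labels, it retains arbitrarily many visitors in every ball.

### 5.2 The Server's Corrective Payment

We turn to RQ2. For a kernel task, a volunteer's marginal benefit is $2D(\mu_i,m)/S$. For a general task it is $H_m(\mu_i-m,\mu_i-m)/S$. The server can pay the difference:
$$
\pi_i(y)=\int_0^{y_i}\frac{2D(\mu_i,m)-H_m(\mu_i-m,\mu_i-m)}{S}\,d\tilde y_i. \tag{4}
$$
Here $m$ and $S$ are evaluated at $(\tilde y_i,y_{-i})$. Let $\Lambda$ be the maximum of $|\nabla^3\psi(\xi)(\mu-m,\mu-m,\mu-m)|$ over all $\xi,\mu,m$ in the convex hull of the clients' distributions.

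**Theorem 5.4 (Forgetting by Payment).** Consider any smooth task, and add $\pi_i$ to each utility (1).

1. Every federation forgets.
2. For a kernel task, $\pi_i=0$. In general, $\sum_i|\pi_i(y)|\le 2\Lambda/3$ whenever $y_i\le S/2$ for all $i$.
3. Replace $2D/S$ in (4) by $\beta D$, for any constant $\beta>0$. Then forgetting holds even if the volunteers have different net costs $\kappa_i$ that the server does not know.

**Remark.** The correction uses no deleted data and no knowledge of costs. It does require the server to evaluate the clients' losses and to know their common weight in the utilities, and it may be negative. Excess losses are of second order in the distances between clients, whereas $\Lambda$ is of third order. The server could also force forgetting by paying everyone to participate fully. That costs at least $\kappa\sum_i n_i$ extra, which grows with the federation.

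## 6 Explicit Federations

We give two constructions for standard losses. Individual clients here may lack full support, and the game is still defined by (1).

### 6.1 Least Squares with Six Records

Fit $b\approx wa$ to records $(a,b)$ under squared loss, with $\kappa=2/5$. The core holds two records $(1,0)$. Volunteer A holds two records $(1,2)$, and volunteer B holds one record $(3,3)$.

Let $G$ be the sum of $a^2$ over the pool. The marginal benefits of A and B are $2(2-w)^2/G$ and $162(1-w)^2/G$. As a function of the volunteer's own contribution, each is a constant times $G^{-3}$, so the utilities are concave. Comparing these benefits with $\kappa$ gives two strict equilibria.

| Participant | $G$ | $w$ | Benefit of A | Benefit of B |
|---|---|---|---|---|
| A only | $4$ | $1$ | $1/2$ | $0$ |
| B only | $11$ | $9/11$ | $338/1331\approx0.25$ | $648/1331\approx0.49$ |

Start with A only, and let a visitor bring the single record $(1,6)$. The benefit of A is now at most $2(9y_B)^2/(3+9y_B)^3\le 8/81$, so A leaves. The benefit of B at full participation is then $27/32$, so B joins fully.

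After the visitor is deleted, nobody moves. Retraining returns $w=9/11$ forever. Had the visitor never come, it would return $w=1$.

### 6.2 Recovering a Deleted Vocabulary

Now let the records be words. The model is a distribution over words, trained with cross-entropy, so it equals the pooled word frequencies.

**Theorem 6.1 (Vocabulary Retention).** For every vocabulary $V$ of $K$ words there is a federation, using $O(K)$ further words, with the following properties.

- It has $601K$ volunteers. All have the same net cost and the same number of records, and neither depends on $K$.
- Let a visitor holding any multiset of words from $V$ arrive at a designated strict equilibrium, stay for at least three rounds, and be deleted. Under every schedule, a strict equilibrium is reached within one more round.
- There are fixed words $\sigma_c$ for $c\in V$, and a fixed word $\sigma_*$, such that the final model gives $\sigma_c$ a higher probability than $\sigma_*$ exactly when the visitor used $c$.

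**Remark.** This federation retains $N/601$ bits. Since there are at most $2^N$ strict equilibria, no federation retains more than $N$. A single occurrence of a word is enough to be recorded. The constants in the construction are very large, and we have not optimized them.

## 7 Conclusion

When participation is voluntary, deleting a client's data and retraining need not remove the client's influence. For smooth tasks of rank at least three, with a paid core and a common net cost, forgetting is guaranteed exactly for kernel tasks. Every other such task admits federations that remember arbitrarily much, and an explicit payment removes this memory. It remains open to bound the speed of forgetting under that payment, to classify training algorithms far from exact risk minimization, and to measure retention in deployed federations.

## A Proof for Lemma 4.1

The affine function $\mu\mapsto-f(\mu,w(m))$ lies below $\psi$ and equals it at $m$. It is therefore the tangent to $\psi$ at $m$, which is the first formula in (3). In particular, two trained models are equivalent exactly when their tangents agree, and
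$$
D(\mu,m)=\psi(\mu)-\psi(m)-\nabla\psi(m)(\mu-m). \tag{5}
$$

The derivative of $f(\mu,w(m))$ with respect to $m$, in direction $v$, is $-H_m(\mu-m,v)$. Since $\partial m/\partial y_i=(\mu_i-m)/S$, the second formula in (3) follows.

For a kernel task, $D(\cdot,m)$ is quadratic, so $H$ is constant by (5). Conversely, if $H$ is constant, then $D=\frac12H(\mu-m,\mu-m)$ is a finite sum of squares of linear functionals of $\mu-m$. On a finite-dimensional space of measures, evaluations on measurable sets span the dual. Each of these functionals is thus integration against a simple function, and these functions form $\Phi$. ∎

## B Proof for Lemma 4.2

**1) Choosing the slice.** There is an $m_0$ with $\operatorname{rank}H_{m_0}\ge3$ and $T:=\nabla^3\psi(m_0)\ne0$. Otherwise $H$ would be locally constant on the open set where its rank is at least three. For any $m_1$ in that set, $\{m:H_m=H_{m_1}\}$ would then be both open and closed in $\mathcal P$. So $H$ would be constant, contrary to Lemma 4.1.

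The polynomials $T(e,e,e)$ and $H_{m_0}(e,e)$ are both nonzero, so some direction $e$ makes both nonzero. Normalize $e$ and extend it to an $H_{m_0}$-orthonormal triple. Let $\mathcal A$ be $m_0$ plus the span of this triple. We identify the span with Euclidean $\mathbb R^3$ and restrict $T$ to it.

On the unit sphere, $u\mapsto T(u,u,u)$ is odd and not identically zero, so it has a non-critical point $u$. Then $T(u,u,e')\neq0$ for some $e'\perp u$. In other words,
$$
u\text{ is not an eigenvector of the symmetric matrix }Q:=T(u,\cdot,\cdot). \tag{6}
$$

Choose $r>0$ so that $r\|T\|<1$, in the trilinear operator norm, and so that the closed ball of radius $3r$ in $\mathcal A$ lies in $\mathcal P$. Set $\kappa=r^2$. The zero set of $g(\cdot,m_0)$ in $\mathcal A$ is then the sphere $\Sigma=\{m_0+v:|v|=r\}$.

Moving the pool from $m_0$ in the direction $m_0+e$ changes $S$ at rate $1$ and $m$ at rate $e$. Hence
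$$
\partial_zg(m_0+v,m_0)[m_0+e]=T(e,v,v)-2\langle e,v\rangle-r^2. \tag{7}
$$
For $e=v$ and $|v|=r$, this is at most $\|T\|r^3-3r^2<0$. So every point of $\Sigma$ satisfies (a).

**2) Candidate visitors.** For $\rho\in[2r,3r]$, put $\nu_\rho=m_0+\rho u$. By (7),
$$
q_\rho(v):=\partial_zg(m_0+v,m_0)[\nu_\rho]=\rho\left(h(v)-\frac{r^2}{\rho}\right),\qquad h(v):=Q(v,v)-2\langle u,v\rangle.
$$
We have $h(-ru)>r$, $h(ru)<-r$ and $r^2/\rho\in[r/3,r/2]$. Thus $q_\rho$ takes both signs on $\Sigma$.

**3) For some $\rho$, no plane separates the two signs.** Suppose, to the contrary, that for every $\rho\in[2r,3r]$ some nonzero affine function $\varphi_\rho$ satisfies $\varphi_\rho q_\rho\ge0$ on $\Sigma$.

A nonzero affine function cannot vanish on a nonempty open subset of a sphere. So $\varphi_\rho$ takes both signs on $\Sigma$, and its zero set there is a circle $\Gamma_\rho$ of positive radius. Each point of $\Gamma_\rho$ is a limit of points where $\varphi_\rho>0$ and of points where $\varphi_\rho<0$. By continuity, $q_\rho=0$ on $\Gamma_\rho$, that is, $h=r^2/\rho$ there. Hence $h$ is constant on each of infinitely many distinct circles.

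Write such a circle as $\{\tau n+e:e\perp n,\ |e|=\sqrt{r^2-\tau^2}\}$, with $n$ a unit vector. On it,
$$
h(\tau n+e)=h(\tau n)+2\langle \tau Qn-u,e\rangle+Q(e,e).
$$
Comparing $e$ with $-e$, we see that constancy of $h$ forces
$$
\tau Qn-u\in\mathbb Rn,\qquad Q(e,e)=\lambda|e|^2\text{ on }n^\perp\text{ for some }\lambda. \tag{8}
$$

The plane $n^\perp$ meets, nontrivially, both the span of the top two eigenvectors of $Q$ and the span of the bottom two. So $\lambda$ is the middle eigenvalue $\lambda_2$. By (6), the quadratic form $Q-\lambda_2I$ is nonzero, so it vanishes on at most two planes.

Therefore two of our circles have the same normal $n$ and different offsets $\tau$. Applying (8) to both gives $Qn\in\mathbb Rn$ and $u\in\mathbb Rn$. This contradicts (6).

**4) Choosing the clients.** Fix $\rho$ as in step 3, and write $\nu=\nu_\rho$ and $q=q_\rho$. The measures in $\mathcal A$ span a four-dimensional linear space $W$. Linear functionals on $W$ correspond exactly to affine functions on $\mathcal A$.

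Consider the convex cone generated by
$$
\{\operatorname{sgn}(q(v))\,(m_0+v):|v|=r,\ q(v)\ne0\}.
$$
By step 3, it lies in no closed half-space bounded by a hyperplane through the origin. It is therefore all of $W$. By Carathéodory's theorem for cones, $\nu$ is a positive combination of at most four generators. This gives (b) and (c). ∎

## C Proof for Theorem 5.1

Part 1 follows from Theorem 5.4, because the correction vanishes for a kernel task. That theorem is proved independently in Appendix F. We prove part 2.

**1) The federation.** Take the objects of Lemma 4.2, and let $\varepsilon_a=\operatorname{sgn}q_a$. For a small $\eta>0$ and $j=1,\dots,k$, set
$$
\delta_j=\eta^{2(k-j+1)},\qquad t_j=\delta_j/\eta.
$$
In the sequence $\delta_1,t_1,\delta_2,\dots,\delta_k,t_k,1$, each term is $\eta$ times the next. All asymptotics below are for $\eta\to0$ with $k$ fixed.

Block $j$ has one volunteer $(j,a)$ for each $a$. This volunteer has size $\omega_a\delta_j$ and distribution
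$$
\mu_{ja}=m_0+\sqrt{1-\frac{\delta_jq_a}{2\kappa}}\;(\mu_a-m_0).
$$
Thus $\mu_{ja}\to\mu_a$ and $g(\mu_{ja},m_0)=-\delta_jq_a/2$.

Call a block *set* if its members with $\varepsilon_a=1$ participate fully and the others not at all. Call it *unset* in the opposite configuration. By (c), changing block $j$ from unset to set adds $\delta_j\nu+o(\delta_j)$ to the pool.

Give the core the data
$$
m_0-\sum_j\sum_{a:\,\varepsilon_a=-1}\omega_a\delta_j\mu_{ja}.
$$
For small $\eta$, this is a positive multiple of a distribution in $\mathcal A\cap\mathcal P$.

Let $x^j$ be the profile in which blocks $1,\dots,j$ are set and the others are unset. The pool is $m_0$ at $x^0$, and $m_0+\delta_j\nu+o(\delta_j)$ at $x^j$ for $j\ge1$. Visitor $j$ has size $t_j\le\eta$ and distribution $\nu$.

**2) Best responses.** Every pool that can occur, with or without a visitor, is $m_0+\xi$ with $\xi=O(\eta)$. Since $g$ is $C^1$, uniformly over these pools,
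$$
g(\mu_{ia},m_0+\xi)=-\tfrac12\delta_iq_a+\partial_zg(\mu_a,m_0)[\xi]+o(|\xi|). \tag{9}
$$

By (a) and continuity, $g(\mu_{ia},z)$ is strictly decreasing in the contribution of volunteer $(i,a)$. So if $g>0$ at full participation, then $g>0$ at all of that volunteer's levels, and full participation is its unique best response. Likewise, if $g<0$ at zero participation, then zero is its unique best response.

**3) Each $x^j$ is a strict equilibrium without a visitor.** For $i\le j$, (9) equals $q_a(\delta_j-\delta_i/2)+o(\delta_j)$. This has sign $\varepsilon_a$, as a set block requires. For $i>j$, it equals $-q_a\delta_i/2+o(\delta_i)$. This has sign $-\varepsilon_a$, as an unset block requires.

**4) Visitor $j$ moves $x^0$ to $x^j$.** Suppose that this visitor is present and all blocks $i>j$ are unset. Whatever the other blocks do,
$$
\xi=t_j\nu+O(\delta_j)=t_j\nu+o(t_j).
$$
For $i>j$, (9) is still $-q_a\delta_i/2+o(\delta_i)$, so these blocks never move. For $i\le j$, (9) is $q_at_j+o(t_j)$ at every participation level. Each member of these blocks therefore takes its set position at its first move and keeps it.

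After one round the profile is $x^j$. It remains so during the visit and, by step 3, after the deletion.

**5) The models differ.** The pooled distribution is $m_0$ at $x^0$, and $m_0+\delta_j(\nu-m_0)+o(\delta_j)$ at $x^j$. For small $\eta$, these are distinct points of $\mathcal A$ near $m_0$, where $\psi$ is strictly convex along $\mathcal A$. Their tangents are distinct, so the models are pairwise inequivalent. ∎

## D Proof for Corollary 5.2

The lower bound is Theorem 5.1.

For the upper bound, note that at a strict equilibrium $x_i=1$ exactly when $g(\mu_i,z)>0$. The function $g(\cdot,z)$ is a polynomial of degree at most two, and such polynomials form a space of dimension $M=(d+1)(d+2)/2$. The positivity sets of an $M$-dimensional linear space of functions have VC dimension at most $M$. By Sauer's lemma, they cut out at most $(N+1)^M$ subsets of $N$ points [18].

For $k$ heads, place in each head a separate copy of the federation that retains one visitor. A volunteer's utility depends only on the pool of its own head, so the copies evolve independently. For each nonempty $J\subseteq\{1,\dots,k\}$, take a visitor who holds the visiting data of the copies in $J$. Exactly these copies switch, which gives $2^k$ inequivalent models, counting the initial one. ∎

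## E Proof for Proposition 5.3

Use coordinates in which $H_{m_0}=I$, and take a ball of small radius $\epsilon$. Let $C\ge1$ be a Lipschitz constant of $H$ near $m_0$. Implied constants depend only on $C$.

Suppose that equilibria $y,y'$ have different pools $Sm$ and $S'm'$, with $\sigma:=S'-S\ge0$. Put $e=m'-m$, $\delta=|e|$ and $v=\mu-m$. For $t>0$, define
$$
G_t(\mu)=g(\mu,Sm)-t\,g(\mu,S'm')=A_t(v,v)+\langle b_t,v\rangle+c_t,
$$
where
$$
A_t=H_m-tH_{m'},\qquad b_t=2tH_{m'}e,\qquad c_t=\kappa\sigma+\kappa(t-1)S'-tH_{m'}(e,e).
$$

The first-order conditions give $(y_i-y_i')G_t(\mu_i)\ge0$ for all $i$. So if an affine function $\varphi$ has the same sign as $G_t$ throughout the ball, then
$$
0\le\sum_i(y_i-y_i')\varphi(\mu_i)=S\varphi(m)-S'\varphi(m'). \tag{10}
$$

**Case 1: $\kappa\sigma>10\epsilon\delta$.** Since $|v|,\delta\le2\epsilon$, the terms of $G_1$ other than $\kappa\sigma$ total at most $(6+O(\epsilon))\epsilon\delta$ in absolute value. Hence $G_1>0$ on the ball. Taking $\varphi=1$ in (10) gives $\sigma\le0$, a contradiction.

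**Case 2: $\kappa\sigma\le10\epsilon\delta$.** Here $\delta>0$, because the pools differ. Also $y'\ne0$, since otherwise $\sigma\ge0$ would force $y=0$. So some $g(\mu_i,S'm')$ is nonnegative, which gives $\kappa S'=O(\epsilon^2)$. For $|t-1|\le3C\delta$, we then have
$$
\|A_t\|=O(\delta),\qquad b_t=2e+O(\epsilon\delta),\qquad c_t=O(\epsilon\delta).
$$

The $3\times3$ matrix of the conic $G_t$ has determinant $c_t\det A_t-\frac14A_t(b_t^\perp,b_t^\perp)$, where $b_t^\perp$ is $b_t$ rotated by a right angle. The first term is $O(\epsilon\delta^3)$. At the two endpoints $t=1\pm3C\delta$, the matrices $A_t$ are definite of opposite signs, with eigenvalues at least $C\delta$ in absolute value. The determinant therefore changes sign, and it vanishes at some $t$ in between.

For this $t$, the polynomial $G_t$ takes both signs in the plane. To see this, take $v=\pm C'\epsilon e/\delta$ with $C'$ a large constant. Its matrix is thus singular and indefinite, so $G_t=\varphi\tilde\varphi$ for real affine functions $\varphi,\tilde\varphi$. Their gradients $a,\tilde a$ satisfy
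$$
|a||\tilde a|\le2\|A_t\|=O(\delta),\qquad b_t=\tilde\varphi(m)a+\varphi(m)\tilde a.
$$

Label the factors so that the first summand has norm at least $|b_t|/2$, and scale them so that $\tilde\varphi(m)=1$. Then $\tilde a=O(1)$, $\varphi(m)=c_t$ and $a=2e+O(\epsilon\delta)$. In particular $\tilde\varphi>0$ on the ball, so (10) applies to $\varphi$. Using $\sigma\le S'$ and $\kappa\sigma\le10\epsilon\delta$, we obtain
$$
0\le-\sigma c_t-S'\langle a,e\rangle\le S'\delta^2-2S'\delta^2+O(\epsilon S'\delta^2).
$$
This is impossible for small $\epsilon$. ∎

## F Proof for Theorem 5.4

**1) A concave potential.** Define
$$
P(y)=\beta\Bigl(\sum_iy_i\psi(\mu_i)-S\psi(m)\Bigr)-\frac\gamma2S^2-\sum_i\theta_iy_i.
$$
For part 1, take $(\beta,\gamma,\theta_i)=(2,\kappa,0)$. For part 3, take the given $\beta$, with $\gamma=0$ and $\theta_i=\kappa_i$.

The perspective $z\mapsto S\psi(z/S)$ is convex. So $P$ is concave and $C^1$ on an open convex neighborhood of the box $\prod_i[0,n_i]$. By (5),
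$$
\partial_iP=\beta D(\mu_i,m)-\gamma S-\theta_i.
$$
By (3) and (4), the corrected marginal utility is $\partial_iP/S$ in part 1 and $\partial_iP$ in part 3. In both cases, the best responses of volunteer $i$ are exactly the maximizers of $P$ in coordinate $i$.

**2) Every limit point maximizes $P$.** Let $y^t$ be the sequence of profiles, and suppose $y^{t_k}\to\bar y$. The values $P(y^t)$ are nondecreasing and tend to $P(\bar y)$.

Let $J$ be the set of coordinates in which $\bar y$ violates the first-order condition for a maximum over the box. Suppose that $J\ne\emptyset$. Let $s_k\ge t_k$ be the first time at which the next mover belongs to $J$. Passing to a subsequence, we may assume that this mover is always the same $j$ and that $y^{s_k}\to\hat y$.

Then $\hat y$ agrees with $\bar y$ on $J$. The first-order conditions outside $J$ give $\langle\nabla P(\bar y),\hat y-\bar y\rangle\le0$. By concavity,
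$$
P(\bar y)=P(\hat y)\le P(\bar y)+\langle\nabla P(\bar y),\hat y-\bar y\rangle\le P(\bar y).
$$
So the tangent plane at $\bar y$ also touches $P$ at $\hat y$, which implies $\nabla P(\hat y)=\nabla P(\bar y)$.

Since $\hat y_j=\bar y_j$, coordinate $j$ violates the first-order condition at $\hat y$ too. Hence $P(a,\hat y_{-j})>P(\bar y)$ for some $a\in[0,n_j]$. For large $k$, continuity gives
$$
P(y^{s_k+1})\ge P(a,y^{s_k}_{-j})>P(\bar y),
$$
a contradiction. Thus $J$ is empty, and $\bar y$ maximizes $P$.

**3) All maximizers give equivalent models.** Between two maximizers $P$ is constant, so each of its concave summands is affine along that segment. If the two pools are $Sm$ and $S'm'$, evaluating at the midpoint gives
$$
(S+S')\,\psi\!\left(\frac{Sm+S'm'}{S+S'}\right)=S\psi(m)+S'\psi(m').
$$
So $\psi$ is affine on $[m,m']$. Its tangent at $m$ touches it at $m'$, and is therefore also its tangent at $m'$. The two models are equivalent.

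The box is compact, and the risks (3) are continuous in $y$. Together with step 2, this shows that the risks converge to those of this common model. Parts 1 and 3 follow.

**4) Size of the payment.** By (5) and Taylor's theorem, the numerator in (4) is at most $\Lambda/3$ in absolute value. It is zero for a kernel task. Along the integral, the pool has size at least $S-y_i\ge S/2$, where $S$ is the size at $y$. Hence
$$
\sum_i|\pi_i(y)|\le\frac\Lambda3\sum_i\frac{2y_i}{S}\le\frac{2\Lambda}3.\qquad∎
$$

## G Proof for Theorem 6.1

Every volunteer will have $n$ records, and we set $\kappa=1/n^2$. Let $n_{i\sigma}$ be the count of word $\sigma$ at volunteer $i$, and let $M_\sigma$ be its count in the pool. The volunteer's loss is $-\sum_\sigma(n_{i\sigma}/n)\log(M_\sigma/S)$, so
$$
n\frac{\partial U_i}{\partial x_i}=\sum_\sigma\frac{n_{i\sigma}^2}{M_\sigma}-\frac{n^2}S-1. \tag{11}
$$

**1) The data.** Set $L=100$, $F=3L$, $B=10^{10}$ and $\Delta=L^3/B^2$. For each $c\in V$, create one *sensor*, $F$ *guards* and $F$ *flags*. Each guard and each flag has its own new *signature* word. Within this group of $601$ volunteers:

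- each guard holds $L$ copies of its own signature and one copy of every flag's signature;
- each flag holds $L$ copies of its own signature and one copy of every guard's signature;
- the sensor holds one copy of $c$ and $F$ copies of every flag's signature.

The core holds one copy of $c$ and $B$ copies of every signature. Let $b_i$ be the part of the sum in (11) that comes from these words.

**2) Setting thresholds.** Put $b^*=(L^2+F)/B$. Define
$$
\theta_i=\begin{cases}0.47&\text{for sensors},\\ b^*-2\Delta&\text{for guards},\\ b^*-5.5\Delta&\text{for flags}.\end{cases}
$$
All three values lie in $(0,1)$.

Pad volunteer $i$ to $n$ records with $r_i$ copies of a new private word. Give the core $\lceil r_i^2/(1-\theta_i)\rceil$ copies of that word. As $n\to\infty$, the term of this word in (11) tends to $1-\theta_i$, uniformly in $x_i$. Fix an absolute constant $n$ that makes the error less than $\Delta/8$.

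Give the core more than $8n^2/\Delta$ copies of one further word, so that $n^2/S<\Delta/8$. Then, at every profile and with any visitor,
$$
\left|\,n\frac{\partial U_i}{\partial x_i}-(b_i-\theta_i)\right|<\frac\Delta4. \tag{12}
$$
Finally, give the core $B+2L$ copies of a new reference word $\sigma_*$.

**3) The sensor.** Let $I$ be the number of copies of $c$ that a visitor currently supplies, and let $x_s$ be the sensor's level. Then
$$
b_s=\frac1{1+x_s+I}+e,\qquad 0\le e\le F^3/B<0.003.
$$
If $I=0$, then $b_s\ge0.5$ at all levels, so the best response is $1$. If $I\ge1$, then $b_s<0.44$ for all $x_s\ge1/3$, so every best response is at most $1/3$.

**4) Guards and flags.** Let $\bar x_{\rm g}$ and $\bar x_{\rm f}$ be the average levels of the group's guards and flags. The signature of volunteer $i$ has pooled count $B+h_iL$, where
$$
h_i=x_i+3\bar x_{\rm f}\quad\text{for a guard},\qquad h_i=x_i+3x_s+3\bar x_{\rm g}\quad\text{for a flag}.
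$$
In particular, $0\le h_i\le7$.

The volunteer's own signature contributes $L^2/B-h_i\Delta$ to $b_i$, plus a remainder in $[0,49L\Delta/B]$. The other $F$ signatures contribute $F/B$, minus a remainder in $[0,21\Delta/L]$. Therefore
$$
|b_i-(b^*-h_i\Delta)|\le0.21\Delta.
$$

Combined with (12), this fixes the strict sign of the marginal utility, at all of the volunteer's own levels, in each of the following cases.

| Volunteer | Condition | Range of $h_i$ | Best response |
|---|---|---|---|
| guard | $\bar x_{\rm f}=0$ | $h_i\le1$ | $1$ |
| guard | $\bar x_{\rm f}=1$ | $h_i\ge3$ | $0$ |
| flag | $x_s=\bar x_{\rm g}=1$ | $h_i\ge6$ | $0$ |
| flag | $x_s\le1/3$ or $\bar x_{\rm g}=0$ | $h_i\le5$ | $1$ |

**5) The dynamics.** Start with all sensors and guards at $1$ and all flags at $0$. By steps 3 and 4, this is a strict equilibrium. If the visitor does not use $c$, nobody in the group of $c$ ever moves.

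Suppose that the visitor uses $c$. After one round the sensor is at most $1/3$, and it stays so during the visit. After two rounds all flags are at $1$, and after three all guards are at $0$. From then on, the guards and flags hold each other in place, whatever the sensor does. Within one round of the deletion, the sensor returns to $1$. The resulting profile is a strict equilibrium.

Let $\sigma_c$ be the signature of one guard in the group of $c$. Its final count is $B+3L$ if the visitor used $c$, and $B+L$ otherwise. The count of $\sigma_*$ is $B+2L$, which proves the theorem. ∎
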